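\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,url}

\newcommand\HH{\mathbf H}
\newcommand\II{\mathbf I}
\newcommand\EE{\mathbf E}
\newcommand\ing{\mathsf{ing}}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cJ{\mathcal J}
\newcommand\cR{\mathcal R}
\newcommand\ZZ{\mathbb Z}
\newcommand\zz{\mathbf z}
\newcommand\la{\mathtt a}
\newcommand\lb{\mathtt b}
\newcommand\g{\mkern1.5mu|\mkern1.5mu}
\DeclareMathOperator\cost{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{construction}{Construction}

\title{Almost Linear Stability for the Sum of Two Ingleton Expressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that both $\II(x,a\g y)+\II(y,a\g x)$ and $\II(x,b\g y)+\II(y,b\g x)$
are at most $\epsilon\,\II(x,y)$. By results of Matveev and Romashchenko and
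of Csirmaz, the Ingleton expressions of $xyab$ and $xycd$ then add up to at
least $-O(\sqrt\epsilon)\,\II(x,y)$, whatever $c$ and $d$ are. We reduce the
error to $O(\epsilon\log(1/\epsilon))$. The bound comes from a family of
entropy inequalities indexed by binary trees, which contains the candidate
inequalities that Csirmaz left open. We also construct distributions showing
that, as $\epsilon\to0$, the new bound is optimal up to a factor of order
$\log\log\log(1/\epsilon)$, even for a single Ingleton expression.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Ingleton expression
\[
 \ing(x,y,a,b)=-\II(x,y)+\II(x,y\g a)+\II(x,y\g b)+\II(a,b)
\]
is non-negative for ranks of linear subspaces \cite{ingleton}. For entropies
it can be negative, but certain conditional independences rule this out
\cite{studeny}. Stability results bound the violation when these
independences hold only approximately, and in doing so they describe how the
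boundary of the entropy region bends away from its flat faces.

This paper is about the quantities
\begin{align*}
 \cA&=\II(x,a\g y)+\II(y,a\g x),\\
 \cB&=\II(x,b\g y)+\II(y,b\g x),\\
 \cJ&=\ing(x,y,a,b)+\ing(x,y,c,d)
\end{align*}
under the assumption
\begin{equation}\label{eq:hyp}
 \cA\le\epsilon\,\II(x,y)\quad\text{and}\quad\cB\le\epsilon\,\II(x,y).
\end{equation}
Nothing is assumed about $c$ and $d$. Matveev and Romashchenko
\cite[Theorem~D]{MR} proved that \eqref{eq:hyp} implies
$\cJ\ge-O(\sqrt\epsilon)\,\II(x,y)$. Csirmaz \cite[Theorems 9 and 11]{Cs1}
made the error explicit, weakened the condition on $\cB$, and derived the
bound from the entropy inequalities
\begin{equation}\label{eq:old}
 \cJ+(1/k)\,\II(x,y)+(k-1)\cA+\cB\ge0,\qquad k\ge1.
\end{equation}
He asked whether the square root can be replaced by an almost linear term.
To this end he proposed the family
\begin{multline}\label{eq:conj}
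 (2^k-1)(\cJ+\cA-\cB)+\II(x,y\g a)\\
 {}+(k2^k-k)\cA+k2^k\cB\ge0,
\end{multline}
which had been checked numerically for $k\le9$.

For the single expression $\ing(x,y,a,b)$, the error under \eqref{eq:hyp} is
known to be $O(\epsilon\log(1/\epsilon))$ \cite{DFZ,MR,Cs1}. It is not
linear. In his account of Takahashi's theorem that the closed entropy region
is not semialgebraic, Csirmaz \cite{Cs2} used Ruzsa--Szemer\'edi graphs
\cite{RS} to obtain violations of order $\epsilon\sqrt{\log(1/\epsilon)}$.
Taking $cd=ab$, the worst-case error for $\cJ$ was therefore known to lie
between $\epsilon\sqrt{\log(1/\epsilon)}$ and $\sqrt\epsilon$, up to
constants. We improve both ends.
\begin{itemize}
\item Each finite full binary tree yields an entropy inequality for $\cJ$
 (Theorem~\ref{thm:tree}). Complete trees prove \eqref{eq:conj} for all $k$
 (Theorem~\ref{thm:conj}).
\item For $0<\epsilon\le1/4$, assumption \eqref{eq:hyp} implies
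 \[
  \cJ\ge-4\epsilon\log(1/\epsilon)\,\II(x,y)
 \]
 (Theorem~\ref{thm:main}). The error drops to $O(\epsilon)$ if, in addition,
 $\cA\le\epsilon^{1+\delta}\II(x,y)$ for a fixed $\delta>0$
 (Theorem~\ref{thm:linear}). The case $\delta=1$ is the result of \cite{Cs1}.
\item There is a constant $\gamma>0$ such that, for every small enough
 $\epsilon>0$, some distribution satisfies \eqref{eq:hyp} and
 \[
  \ing(x,y,a,b)\le
  -\frac{\gamma\,\epsilon\log(1/\epsilon)}{\log\log\log(1/\epsilon)}
  \,\II(x,y)<0
 \]
 (Theorem~\ref{thm:lower}). Thus the exponent of the logarithm cannot be
 lowered, for one Ingleton expression or for two.
\end{itemize}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:tree} builds the
auxiliary variables behind the inequalities, and Section~\ref{sec:iso} builds
the violating distributions. The theorems are stated and proved in
Section~\ref{sec:stab}, and Section~\ref{sec:conc} describes what remains
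open.

\section{Notation}\label{sec:not}

Random variables take finitely many values, juxtaposition denotes their joint
variable, and logarithms are to base $2$. Entropy, mutual information and
expectation are written as $\HH$, $\II$ and $\EE$. An \emph{entropy
inequality} is a linear inequality satisfied by the entropies of every
distribution. By continuity it is also satisfied by limits of entropy
profiles, the almost entropic points. Accordingly, Theorems
\ref{thm:tree}--\ref{thm:linear} apply to these points as well.

The pair $xy$ is fixed. For any further variable $w$, put
\begin{align*}
 \cR(w)&=\II(x,y\g w),\\
 \cD(w)&=\II(x,w\g y)+\II(y,w\g x),
\end{align*}
so that $\cA=\cD(a)$ and $\cB=\cD(b)$.

\subsection{Copies}

A \emph{copy of $u$ over $xy$} is a new variable drawn from the conditional
distribution of $u$ given $xy$, conditionally independently of all variables
already present. This is the operation in the Copy Lemma \cite{ZY,DFZ}. Since
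$\cD(w)=\HH(w\g x)+\HH(w\g y)-2\HH(w\g xy)$, subadditivity of entropy gives
\begin{equation}\label{eq:sub}
 \cD(uw)\le\cD(u)+\cD(w)\quad\text{if }\II(u,w\g xy)=0.
\end{equation}

\section{Copies along a tree}\label{sec:tree}

We begin by estimating the effect of conditioning on the Ingleton expression.
Steps of this kind go back to Mat\'u\v s \cite{Matus}, and variants are used
in \cite{MR,Cs1}.

\begin{lemma}\label{lem:step}
If $\II(w,ab\g xy)=0$, then
\[
 \cR(wa)+\cR(wb)\le\cR(w)+\cD(w)+\ing(x,y,a,b).
\]
\end{lemma}
\begin{proof}
For $J\subseteq xyab$ let $f(J)=\II(w,xyab)-\II(w,J)$. This function is
non-negative and decreasing. By the assumption, $f(J)=0$ when $J\supseteq xy$,
and $f(x)+f(y)=\cD(w)$. In terms of entropies, $\ing(x,y,a,b)$ is
\begin{multline*}
 \HH(xy)+\HH(xa)+\HH(ya)+\HH(xb)+\HH(yb)\\
 {}-\HH(x)-\HH(y)-\HH(ab)-\HH(xya)-\HH(xyb).
\end{multline*}
We have $\HH(J\g w)=\HH(J)+f(J)-\II(w,xyab)$, and the ten coefficients above
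sum to zero. Conditioning every term on $w$ therefore adds
\[
 f(xa)+f(ya)+f(xb)+f(yb)-f(x)-f(y)-f(ab),
\]
which is at most $f(x)+f(y)=\cD(w)$. The conditioned expression equals
$-\cR(w)+\cR(wa)+\cR(wb)+\II(a,b\g w)$. Dropping its last term proves the
lemma.
\end{proof}

Apply the lemma to $cd$ and discard the left-hand side. The result is the
inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin
\cite{MMRV}, which we need only when $\II(w,cd\g xy)=0$:
\begin{equation}\label{eq:mmrv}
 0\le\cR(w)+\cD(w)+\ing(x,y,c,d).
\end{equation}

A \emph{tree} is a finite, non-empty, prefix-closed set $T$ of words in the
letters $\la,\lb$ such that, for each $\omega\in T$, either both or neither
of $\omega\la$ and $\omega\lb$ lie in $T$. The word $\omega$ is
\emph{internal} in the first case and a \emph{leaf} in the second. A tree
with $L$ leaves has $L-1$ internal words. If $\omega$ has $p$ letters $\la$
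and $q$ letters $\lb$, let $\cost(\omega)=p\cA+q\cB$.

\begin{construction}\label{con:tree}
Let $T$ be a tree. Every distribution on $xyabcdv$ can be extended by
variables $w_\omega$, $\omega\in T$, such that
\begin{itemize}
\item[a)] $\II(w_\omega,abcd\g xy)=0$;
\item[b)] $\cR(w_\emptyset)=\II(x,y\g v)$ for the empty word $\emptyset$;
\item[c)] $\cR(w_{\omega\la})=\cR(w_\omega a)$ and
 $\cR(w_{\omega\lb})=\cR(w_\omega b)$ for internal $\omega$;
\item[d)] $\cD(w_\omega)\le\cD(v)+\cost(\omega)$.
\end{itemize}
\end{construction}
\begin{proof}
All copies are taken over $xy$. Let $w_\emptyset$ be a copy of $v$. Obtain
$w_{\omega\la}$ from $w_\omega$ by appending a new copy of $a$, and
$w_{\omega\lb}$ by appending a new copy of $b$. Then a) and b) hold by
definition. By a), the tuples $xyw_\omega a$ and $xyw_{\omega\la}$ have the
same distribution, and similarly for $b$. This gives c). Repeated use of
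\eqref{eq:sub} gives d).
\end{proof}

\section{Isolating triples}\label{sec:iso}

Let $i,\sigma,\tau$ be random variables, where $i$ takes values in a finite
set $C$. We call $(i,\sigma,\tau)$ an \emph{isolating triple} if each value
$s$ of $\sigma$ or $\tau$ can be assigned a set $S(s)\subseteq C$ so that
\[
 S(\sigma)\cap S(\tau)=\{i\}\quad\text{with probability }1.
\]
The distribution in the next lemma is taken from Csirmaz
\cite[Section~5]{Cs2}. There $\sigma\tau$ is a random edge of a regular
Ruzsa--Szemer\'edi graph, and $i$ is the induced matching that contains it.
We repeat the computation without regularity.

\begin{lemma}\label{lem:cube}
For each isolating triple there is a distribution on $xyab$ with
$\II(x,y)\le|C|$, $\cA=2\II(i,\sigma)$, $\cB=2\II(i,\tau)$, and
\[
 \ing(x,y,a,b)\le1+\HH(\tau)-2\HH(i)+2\II(i,\sigma)+\II(i,\tau).
\]
\end{lemma}
\begin{proof}
Let $x\in\{0,1\}^C$ be uniform and independent of the triple, and let $y$ be
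$x$ with bit $i$ flipped. Let $a$ consist of $\sigma$ and the bits of $x$
outside $S(\sigma)$, and let $b$ consist of $\tau$ and the bits of $x$ outside
$S(\tau)$. Then $y$ is also uniform and independent of the triple, and using
$y$ instead of $x$ defines the same $a$ and $b$. Hence
$\II(y,a\g x)=\II(x,a\g y)=\II(i,\sigma)$, and likewise for $b$. Moreover,
\begin{align*}
 \II(x,y)&=|C|-\HH(i),\\
 \II(x,y\g a)&=\EE|S(\sigma)|-\HH(i\g\sigma),\\
 \II(x,y\g b)&=\EE|S(\tau)|-\HH(i\g\tau),\\
 \II(a,b)&=\II(\sigma,\tau)+|C|+1-\EE|S(\sigma)|-\EE|S(\tau)|.
\end{align*}
The last line uses the fact that $ab$ reveals all bits of $x$ but one.
Therefore
\[
 \ing(x,y,a,b)=1-\HH(i)+\II(i,\sigma)+\II(i,\tau)+\II(\sigma,\tau).
\]
As $\sigma\tau$ determines $i$, we have $\HH(\tau\g\sigma)\ge\HH(i\g\sigma)$,
that is, $\II(\sigma,\tau)\le\HH(\tau)-\HH(i)+\II(i,\sigma)$.
\end{proof}

We thus want $\HH(\tau)$ well below $2\HH(i)$, while $\sigma$ and $\tau$
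separately say very little about $i$. In the rest of this section, asymptotic
notation refers to $n\to\infty$, and the implied constants are absolute.

\begin{construction}\label{con:iso}
Let $n$ be a sufficiently large even integer, and let
$W=W_n=70\,n^9\,4^n\log n$. There is an isolating triple such that
\begin{itemize}
\item[a)] $(1.62-o(1))W\le\HH(i)=\log|C|\le2W$;
\item[b)] $\HH(\tau)\le(3+o(1))W$;
\item[c)] $\II(i,\sigma)$ and $\II(i,\tau)$ are at most $600\log n$.
\end{itemize}
\end{construction}

The proof takes the next four subsections. In outline, $i$ is an array of
integers, $\sigma$ records some random registers, and $\tau$ records the same
registers after $i$ has been added to them. As in Behrend's construction
\cite{Behrend}, a quadratic statistic separates $i$ from any other array $j$.
Disclosing its value would leak too much about $i$. We use one statistic per
digit position instead, and require only that its value be typical, which
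leaks almost nothing. Such statistics can be misled in the few columns where
a register overflows. Those columns are checked by two further statistics,
whose values are disclosed with low precision. Shifts in a high-dimensional
box and typicality conditions were used earlier to build Ruzsa--Szemer\'edi
graphs in \cite{FLN} and \cite{AMS}, respectively.

\subsection{The set $C$}

Put
\begin{gather*}
 m=70n,\qquad G=n^{70},\qquad Q=2^n,\\
 P=Qn^m=QG^n,\qquad\Lambda=Qn^4,\qquad N=\Lambda^2.
\end{gather*}
Then $W=Nm\log n$. An integer $0\le u<n^m$ has $m$ digits in base $n$, and the
digit in \emph{position} $l$ is the coefficient of $n^{l-1}$. The same integer
has $n$ digits in base $G$, and we denote their vector by $[u]\in\ZZ^n$.

Cut the positions into consecutive runs of $70$, and call the $63$ lowest
positions of each run \emph{free}. A \emph{symbol} is an integer $0\le u<n^m$
whose base-$n$ digits are less than $n/2$ in the free positions and zero in
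the others. For a symbol $u$, all entries of $[u]$ are less than $n^{63}$.

Choose a maximal code $K\subseteq\{0,\dots,n/2-1\}^N$ with Hamming distance at
least $N/10$. A ball of radius $N/10$ has at most $2^N(n/2)^{N/10}$ points, so
\[
 \log|K|\ge0.9N\log(n/2)-N.
\]
Let $C$ be the set of $2\times N$ arrays of symbols in which, for each row and
each free position, the $N$ digits in that position form a word of $K$. There
are $0.9m$ free positions, so $\log|C|=1.8m\log|K|$. We take $i$ uniform on
$C$, which gives point a).

\subsection{A single column}

A \emph{state} is an element
\[
 z=(s_0,s_1,s_2,\lambda,\mu_1,\mu_2)\in
 Z=\ZZ_P^3\times\ZZ_N\times\ZZ_G^2.
\]
Residues are identified with their least non-negative representatives. Note
that
\begin{equation}\label{eq:Z}
 \log|Z|=3m\log n+O(n)=(3+o(1))\,m\log n.
\end{equation}
Let $t=(t_1,t_2)$ be a pair of symbols, and set $t_0=0$. For $k\in\{1,2\}$ and
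$1\le l\le m$, define
\begin{align*}
 \theta_{k,l}&=t_k/n^l-\lfloor t_k/n^l\rfloor\in[0,1),\\
 \xi_{k,l}&=\bigl(s_k/n^l-\lambda\lfloor t_k/n^l\rfloor\bigr)\bmod Q\in[0,Q),\\
 u_k&=(s_{k-1}-\lambda t_{k-1})\bmod G^n.
\end{align*}
The overflow indicators $\chi_1,\chi_2\in\{0,1\}$ are defined as follows.
\begin{itemize}
\item $\chi_2=1$ if and only if $\lambda\equiv-1\pmod Q$, or
 $\xi_{2,l}\ge Q-1$ for some $l$.
\item $\chi_1=1$ if and only if $\chi_2=1$, or $\xi_{1,l}\ge Q-1$ for some $l$.
\end{itemize}
The map $\Theta_t:Z\to Z$ is
\[
 \Theta_tz=z+(\chi_1t_1,\ t_1+\chi_2t_2,\ t_2,\ 1,\ \chi_1,\ \chi_2).
\]
We call $z$ \emph{blocked} for $t$ in each of the following cases:
\begin{itemize}
\item $\lambda=N-1$;
\item for some $k$, $\chi_k=1$ and $\mu_k=G-1$;
\item for some $k$, $\chi_k=1$ and $[u_k]$ has an entry $\ge G-n^{63}$.
\end{itemize}

The statistics $\varphi_{k,l}(t,z)$ and $\psi_k(t,z)$ are obtained from
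\begin{gather*}
 (\lambda\bmod Q)\,\theta_{k,l}^2-2\,\xi_{k,l}\,\theta_{k,l}
 \quad\text{and}\\
 \mu_k\lVert[t_k]\rVert^2-2\langle[u_k],[t_k]\rangle,
\end{gather*}
respectively, by subtracting the average over $z\in Z$, with $t$ fixed. The
norm is Euclidean. As $z$ varies, $\varphi_{k,l}$ stays in an interval of
length $3Q$, and $\psi_k$ in one of length $2nG^3$. Observe that
$\varphi_{k,l}$ depends on $t$ only through $t_k$.

\begin{claim}\label{cl:perm}
$\Theta_t$ is a permutation of $Z$, and the fraction of states blocked for
$t$ is $O(1/(n\Lambda))$.
\end{claim}
\begin{proof}
From $\Theta_tz$ we recover $\lambda$ and $s_2$, then $\chi_2$, then $s_1$,
then $\chi_1$, and finally the other coordinates.

Let $z$ be uniform. Since $Qn^l$ divides $P$, the number $\xi_{k,l}$ is
uniform on the multiples of $n^{-l}$ in $[0,Q)$. Also, $Q$ divides $N$. Thus
$\chi_k=1$ has probability at most $(2m+1)/Q$. The indicator $\chi_k$ is a
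function of $\lambda,s_k,\dots,s_2$, and given these coordinates both $u_k$
and $\mu_k$ are uniform. So $z$ is blocked with probability at most
\[
 \frac1N+2\cdot\frac{2m+1}Q\Bigl(\frac1G+\frac n{n^7}\Bigr)
 =O\Bigl(\frac1{Qn^5}\Bigr).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:col}
Let $t,t'$ be pairs of symbols, let $z$ be a state not blocked for $t$, and
let $z'=\Theta_tz$. For a statistic $f$ write
\begin{equation}\label{eq:delta}
 \Delta f=f(t',z')-f(t',z)-f(t,z')+f(t,z).
\end{equation}
With $\chi_k$ evaluated at $(t,z)$, the following hold.
\begin{itemize}
\item[a)] If $t'_{k-1}=t_{k-1}$, then
 $\Delta\psi_k=\chi_k\lVert[t'_k]-[t_k]\rVert^2$.
\item[b)] If $\chi_k=0$, and $t_k,t'_k$ agree in all positions above $l$, then
 $\Delta\varphi_{k,l}\ge0$. If they also differ in position $l$, then
 $\Delta\varphi_{k,l}\ge1/(4n^2)$.
\end{itemize}
\end{claim}
\begin{proof}
The subtracted averages cancel in \eqref{eq:delta}.

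a) As a function of the state, $u_k$ is the same for $t$ and $t'$. Since
$\lambda\ne N-1$ and $G^n$ divides $P$, passing from $z$ to $z'$ adds
$\chi_kt_k$ to $u_k$ modulo $G^n$. The state is not blocked, so this addition
has no carries in base $G$, and $\mu_k$ does not wrap around. Thus $[u_k]$
grows by $\chi_k[t_k]$ and $\mu_k$ by $\chi_k$. Consequently
\[
 \Delta\psi_k=\chi_k\bigl(\lVert[t'_k]\rVert^2
 -2\langle[t_k],[t'_k]\rangle+\lVert[t_k]\rVert^2\bigr).
\]

b) Here $\lfloor t_k/n^l\rfloor=\lfloor t'_k/n^l\rfloor$, so $\xi_{k,l}$ is
the same function of the state for $t$ and $t'$. Let $\theta$ and $\theta'$ be
their values of $\theta_{k,l}$. From $\chi_k=0$ we get $\chi_2=0$. Hence
$\lambda\bmod Q$ grows by $1$, and $s_k$ grows by $t_k$ modulo $P$. It follows
that $\xi_{k,l}$ grows by $\theta$ modulo $Q$, and it does not wrap around
because $\xi_{k,l}<Q-1$. Therefore $\Delta\varphi_{k,l}=(\theta'-\theta)^2$.

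The digit in position $l$ has weight $1/n$ in $\theta$ and $\theta'$. The
lower digits contribute an amount in $[0,1/(2n))$, as each is less than $n/2$.
So different digits in position $l$ give $|\theta'-\theta|\ge1/(2n)$.
\end{proof}

\subsection{Isolation}

Write $j_p$ for the $p$-th column of $j\in C$. For
$\zz=(z_1,\dots,z_N)\in Z^N$, let
\[
 \Phi_{k,l}(j,\zz)=\sum_p\varphi_{k,l}(j_p,z_p),\quad
 \Psi_k(j,\zz)=\sum_p\psi_k(j_p,z_p).
\]
We say that $\zz$ is \emph{typical} for $j$ if, for all $k$ and $l$,
\[
 |\Phi_{k,l}(j,\zz)|\le N/n^3\quad\text{and}\quad|\Psi_k(j,\zz)|<G^4\Lambda.
\]
In that case the \emph{label}
\[
 \rho(j,\zz)=\bigl(\lfloor\Psi_1(j,\zz)/\Lambda\rfloor,\
 \lfloor\Psi_2(j,\zz)/\Lambda\rfloor\bigr)
\]
lies in a fixed set of $4G^8$ values.

For fixed $j$ and uniform $\zz$, each of the above sums has independent terms
of mean zero. By Chebyshev's inequality, $\zz$ fails to be typical for $j$
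with probability at most
\begin{equation}\label{eq:typ}
 2m\cdot\frac{9Q^2N}{(N/n^3)^2}+2\cdot\frac{4n^2G^6N}{G^8\Lambda^2}=O(1/n).
\end{equation}

Call $(\zz,\zz')$ a \emph{move} for $i\in C$ if every column $p$ is of one of
the following two kinds, and at most $N/20$ columns are idle:
\begin{itemize}
\item \emph{idle}: $z'_p=z_p$;
\item \emph{active}: $z_p$ is not blocked for $i_p$, and
 $z'_p=\Theta_{i_p}z_p$.
\end{itemize}

\begin{lemma}\label{lem:isolate}
Let $n$ be large, let $i,j\in C$, and let $(\zz,\zz')$ be a move for $i$.
Suppose that $\zz$ and $\zz'$ are typical for both $i$ and $j$, and that
$\rho(j,\zz)=\rho(i,\zz)$ and $\rho(j,\zz')=\rho(i,\zz')$. Then $j=i$.
\end{lemma}
\begin{proof}
Assume $j\ne i$. Let $k$ be the first row in which the arrays differ, and let
$l$ be the highest position in which they differ anywhere in that row. Denote
by $\Delta_p$ the difference \eqref{eq:delta} taken with $t=i_p$, $t'=j_p$,
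$z=z_p$ and $z'=z'_p$. It vanishes in idle columns.

Call an active column \emph{exceptional} if $\chi_k=1$ at $(i_p,z_p)$ and the
row-$k$ entries of $i_p$ and $j_p$ differ. By Claim~\ref{cl:col}\,a),
$\Delta_p\psi_k$ is non-negative in all columns and at least $1$ in the
exceptional ones. Equality of the labels gives
$\sum_p\Delta_p\psi_k<2\Lambda$. Hence fewer than $2\Lambda$ columns are
exceptional.

Next consider $\Delta_p\varphi_{k,l}$. In an exceptional column it is at least
$-6Q$. In any other active column it is non-negative: either the row-$k$
entries agree and it is zero, or $\chi_k=0$ and Claim~\ref{cl:col}\,b)
applies.

By the distance of $K$, the digits in row $k$ and position $l$ differ in at
least $N/10$ columns. At least $N/20-2\Lambda\ge N/25$ of these are active and
not exceptional. Each of them has $\chi_k=0$ and contributes at least
$1/(4n^2)$. Since $Q\Lambda=N/n^4$, for large $n$ we obtain
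\[
 \sum_p\Delta_p\varphi_{k,l}\ge\frac N{100n^2}-\frac{12N}{n^4}>\frac{4N}{n^3}.
\]
The left-hand side is a signed sum of four values of $\Phi_{k,l}$, each at
most $N/n^3$ in absolute value. This is a contradiction.
\end{proof}

\subsection{A random move}

We need a random move for $i$ whose two ends are each nearly uniform. Stopping
a column only at blocked states would distort the second end too much, so we
slow it down gradually.

Fix $i\in C$. For a column $p$ and a state $z$, let $d_p(z)$ be the least
$|q|$, $q\in\ZZ$, such that $\Theta_{i_p}^qz$ is blocked for $i_p$. If there
is no such $q$, let $d_p(z)=\infty$. Put
\[
 \pi_p(z)=\min\{1,d_p(z)/\Lambda\}.
\]
Independently for each $p$, draw $z_p$ uniformly, and let $z'_p$ be
$\Theta_{i_p}z_p$ with probability $\pi_p(z_p)$ and $z_p$ otherwise.

A blocked state is never moved. A column can be idle only if
$d_p(z_p)<\Lambda$. By Claim~\ref{cl:perm}, this has probability at most
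$2\Lambda\cdot O(1/(n\Lambda))=O(1/n)$. By Markov's inequality, $(\zz,\zz')$
is a move for $i$ with probability $1-O(1/n)$.

Densities and their mean squares are taken with respect to the uniform
distribution. The density of $z'_p$ at $z$ is
\[
 1-\pi_p(z)+\pi_p(\Theta_{i_p}^{-1}z).
\]
It has mean $1$ and differs from $1$ by at most $1/\Lambda$, so its mean
square is at most $1+1/N$. The density of $\zz'$ therefore has mean square at
most $(1+1/N)^N<3$. By \eqref{eq:typ} and the Cauchy--Schwarz inequality,
$\zz'$ is typical for $i$ with probability $1-O(n^{-1/2})$. The vector $\zz$
is uniform, so \eqref{eq:typ} applies to it directly.

For large $n$ and every $i$, it follows that with probability at least $1/2$
the pair is a move for $i$ with both ends typical for $i$. Now choose $i$
uniformly from $C$, and then draw $(\zz,\zz')$ as above, conditioned on this
event. Define
\begin{gather*}
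 \sigma=(\zz,\rho(i,\zz)),\qquad\tau=(\zz',\rho(i,\zz')),\\
 S(\zz,r)=\{j\in C:\zz\text{ is typical for }j,\ \rho(j,\zz)=r\}.
\end{gather*}
Both $S(\sigma)$ and $S(\tau)$ contain $i$, and by Lemma~\ref{lem:isolate}
they share no other element. So the triple is isolating. Point b) follows from
\eqref{eq:Z} and $\HH(\tau)\le N\log|Z|+\log(4G^8)$.

The conditioning at most doubles the densities. Given any value of $i$, the
densities of $\zz$ and $\zz'$ thus have mean square at most $12$. By Jensen's
inequality, $\HH(\zz\g i)$ and $\HH(\zz'\g i)$ are at least
$N\log|Z|-\log12$. Hence both $\II(i,\sigma)$ and $\II(i,\tau)$ are at most
\[
 \log12+\log(4G^8)<6+560\log n\le600\log n.
\]
This is point c), and Construction~\ref{con:iso} is complete.\qed

\section{Stability of the sum of two Ingleton expressions}\label{sec:stab}

The first theorem uses Lemma~\ref{lem:step} at the internal words of a tree
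and \eqref{eq:mmrv} at its leaves. For a single Ingleton expression, the
closest relatives of these inequalities are the exponential family of
Dougherty, Freiling and Zeger \cite[Theorem~10]{DFZ} and the five-variable
families of E.~P.~Csirmaz and L.~Csirmaz \cite{CC}, which are indexed by
downward closed sets of lattice points.

\begin{theorem}\label{thm:tree}
Let $T$ be a tree with $L$ leaves, and let $\omega^*$ be one of its leaves.
Every distribution on $xyabcdv$ satisfies
\[
 (L-1)\bigl(\cJ+2\cD(v)\bigr)+\II(x,y\g v)
 +\!\!\sum_{\omega\in T\setminus\{\omega^*\}}\!\!\cost(\omega)\ge0.
\]
\end{theorem}
\begin{proof}
Take the variables of Construction~\ref{con:tree}, and write
$\cR_\omega=\cR(w_\omega)$ and $\cD_\omega=\cD(w_\omega)$. For each of the
$L-1$ internal words, Lemma~\ref{lem:step} and points a) and c) give
\[
 \cR_\omega-\cR_{\omega\la}-\cR_{\omega\lb}+\cD_\omega+\ing(x,y,a,b)\ge0.
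\]
For each of the $L-1$ leaves other than $\omega^*$, \eqref{eq:mmrv} gives
\[
 \cR_\omega+\cD_\omega+\ing(x,y,c,d)\ge0.
\]
Add all these inequalities to $\cR_{\omega^*}\ge0$. Every $\cR_\omega$ except
$\cR_\emptyset$ cancels, leaving
\[
 (L-1)\cJ+\cR_\emptyset+\sum_{\omega\ne\omega^*}\cD_\omega\ge0.
\]
The sum has $2L-2$ terms. Points b) and d) finish the proof.
\end{proof}

The \emph{comb} with leaves $\lb,\la\lb,\dots,\la^{k-1}\lb,\la^k$, taken with
$\omega^*=\la^k$ and constant $v$, gives back \eqref{eq:old}. A comb of depth
$k$ has $k+1$ leaves, while a complete tree of the same depth has $2^k$. This
is the source of the improvement.

\begin{theorem}\label{thm:conj}
For every integer $k\ge0$, \eqref{eq:conj} is an entropy inequality. For
$k\ge1$, so is
\begin{equation}\label{eq:full}
 \cJ+(k-1)(\cA+\cB)+\frac{\II(x,y)+k\cB}{2^k-1}\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Let $T$ consist of all words of length at most $k$, and let $\omega^*=\la^k$.
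Each letter occurs
\[
 \sum_{q=0}^kq2^{q-1}=(k-1)(2^k-1)+k
\]
times in the words of $T$. Theorem~\ref{thm:tree} becomes
\begin{multline*}
 (2^k-1)\bigl(\cJ+2\cD(v)+(k-1)(\cA+\cB)\bigr)\\
 {}+\II(x,y\g v)+k\cB\ge0.
\end{multline*}
A constant $v$ gives \eqref{eq:full}. For $v=a$, the coefficient of $\cA$ is
$(k+1)(2^k-1)$ and that of $\cB$ is $(k-1)2^k+1$. These are the coefficients
in \eqref{eq:conj}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$ be an integer. If $\cA$ and $\cB$ are both at most
$2^{-k}\,\II(x,y)$, then
\[
 \cJ\ge-(2k/2^k)\,\II(x,y).
\]
In particular, if \eqref{eq:hyp} holds with $0<\epsilon\le1/4$, then
$\cJ\ge-4\epsilon\log(1/\epsilon)\,\II(x,y)$.
\end{theorem}
\begin{proof}
By \eqref{eq:full},
\[
 -\cJ\le\Bigl(2(k-1)+\frac{2^k+k}{2^k-1}\Bigr)2^{-k}\,\II(x,y).
\]
The fraction is at most $2$, since $k+2\le2^k$. For the second statement take
$k=\lfloor\log(1/\epsilon)\rfloor$, so that $\epsilon\le2^{-k}<2\epsilon$.
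\end{proof}

When $\cA$ is much smaller than $\cB$, it pays to use an unbalanced tree. The
case $r=1$ of the next theorem is \cite[Theorem~9]{Cs1}.

\begin{theorem}\label{thm:linear}
Let $k,r\ge1$ be integers. If $\cA\le k^{-r-1}\,\II(x,y)$ and
$\cB\le k^{-r}\,\II(x,y)$, then
\[
 \cJ\ge-(4r+1)\,k^{-r}\,\II(x,y).
\]
\end{theorem}
\begin{proof}
Let the leaves of $T$ be the concatenations of $r$ leaves of the comb of depth
$k$. Then $L-1=(k+1)^r-1\ge k^r$. Every word of $T$ costs at most
$r(k\cA+\cB)\le2rk^{-r}\,\II(x,y)$. Apply Theorem~\ref{thm:tree} with constant
$v$, and divide by $L-1$.
\end{proof}

For example, fix $\delta>0$, and suppose that
$\cA\le\epsilon^{1+\delta}\II(x,y)$ and $\cB\le\epsilon\,\II(x,y)$ with
$0<\epsilon\le1$. The theorem applies with $r=\lceil1/\delta\rceil$ and
$k=\lfloor\epsilon^{-1/r}\rfloor$. As $k^{-r}\le2^r\epsilon$, the error is
linear in $\epsilon$. Our last theorem shows that this fails for $\delta=0$,
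and that Theorem~\ref{thm:main} is close to optimal.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ with the following property. For every
sufficiently small $\epsilon>0$, some distribution on $xyab$ with $\II(x,y)>0$
satisfies \eqref{eq:hyp} and
\[
 \ing(x,y,a,b)\le
 -\frac{\gamma\,\epsilon\log(1/\epsilon)}{\log\log\log(1/\epsilon)}\,\II(x,y).
\]
With $c=a$ and $d=b$, the sum $\cJ$ is at most twice the right-hand side.
\end{theorem}
\begin{proof}
Let $n$ be the largest even integer with $W=W_n\le\frac12\log(1/\epsilon)$.
Since $W_{n+2}/W_n\to16$ and $W_n\ge2^n$, for small $\epsilon$ we have
\begin{equation}\label{eq:choice}
 W\ge\tfrac1{40}\log(1/\epsilon),\qquad\log n\le\log\log\log(1/\epsilon).
\end{equation}
Apply Lemma~\ref{lem:cube} to Construction~\ref{con:iso}. The resulting
distribution has $\cA,\cB\le1200\log n$ and $\II(x,y)\le2^{2W}\le1/\epsilon$,
while
\[
 \ing(x,y,a,b)\le(3-2\cdot1.62+o(1))\,W\le-W/5.
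\]
Append one and the same independent variable to each of $x$, $y$, $a$ and $b$.
This adds its entropy to both $\II(x,y)$ and $\II(a,b)$, and leaves $\cA$,
$\cB$ and the Ingleton expression unchanged. Choose that entropy so that
\[
 \II(x,y)=(1200\log n)/\epsilon.
\]
Then \eqref{eq:hyp} holds, and
\[
 \ing(x,y,a,b)\le-\frac{\epsilon\,W}{6000\log n}\,\II(x,y).
\]
By \eqref{eq:choice}, we can take $\gamma=1/240000$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Let $V(\epsilon)$ be the supremum of $-\cJ/\II(x,y)$ over the distributions
that satisfy \eqref{eq:hyp} and $\II(x,y)>0$. For small $\epsilon$, Theorems
\ref{thm:main} and \ref{thm:lower} give
\[
 \frac{2\gamma\,\epsilon\log(1/\epsilon)}{\log\log\log(1/\epsilon)}
 \le V(\epsilon)\le4\epsilon\log(1/\epsilon).
\]
This answers the question of \cite{Cs1} about an almost linear error term, and
Theorem~\ref{thm:conj} proves the inequalities proposed there. It also shows
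that allowing an arbitrary pair $cd$ increases the worst-case error, compared
with a single Ingleton expression, by at most a factor of order
$\log\log\log(1/\epsilon)$.

We have not determined the exact order of $V(\epsilon)$. The triple logarithm
comes from the labels $\rho$, which disclose $O(\log n)$ bits about $i$. The
registers alone disclose fewer than four. To close the gap by
Lemma~\ref{lem:cube}, one would need isolating triples with uniform $i$ and
growing $|C|$, in which $\II(i,\sigma)$ and $\II(i,\tau)$ stay bounded and
$\HH(\tau)/\HH(i)$ stays below a constant less than $2$. The corresponding
requirement on Ruzsa--Szemer\'edi graphs is discussed in
\cite[Section~6]{Cs2}.

\begin{thebibliography}{99}

\bibitem{AMS}
N.~Alon, A.~Moitra, B.~Sudakov (2012),
Nearly complete graphs decomposable into large induced matchings and their
applications. \emph{Proceedings of STOC 2012}.

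\bibitem{Behrend}
F.~A.~Behrend (1946),
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Nat. Acad. Sci. USA} {\bf32} 331--332.

\bibitem{CC}
E.~P.~Csirmaz, L.~Csirmaz (2026),
Information inequalities for five random variables.
\emph{Computation} {\bf14}(2) 42; \emph{arXiv} 2512.23316.

\bibitem{Cs1}
L.~Csirmaz (2026),
Revisiting the stability of the Ingleton inequality: a tropicalization-free
approach. \emph{arXiv} 2607.16773.

\bibitem{Cs2}
L.~Csirmaz (2026),
From Ruzsa--Szemer\'edi graphs to non-semialgebraicity of the entropy region.
\emph{arXiv} 2612.21228.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, K.~Zeger (2011),
Non-Shannon information inequalities in four random variables.
\emph{arXiv} 1104.3602.

\bibitem{FLN}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld,
A.~Samorodnitsky (2002),
Monotonicity testing over general poset domains.
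\emph{Proceedings of STOC 2002}, 474--483.

\bibitem{ingleton}
A.~W.~Ingleton (1971),
Representation of matroids.
\emph{Combinatorial Mathematics and its Applications}, 149--167.

\bibitem{MMRV}
K.~Makarychev, Yu.~Makarychev, A.~Romashchenko, N.~Vereshchagin (2002),
A new class of non-Shannon-type inequalities for entropies.
\emph{Comm. in Inf. and Systems} {\bf2}(2) 147--166.

\bibitem{Matus}
F.~Mat\'u\v s (2007),
Infinitely many information inequalities.
\emph{Proceedings of IEEE ISIT 2007}, 41--44.

\bibitem{MR}
R.~Matveev, A.~Romashchenko (2026),
Structural properties of entropic vectors and stability of the Ingleton
inequality. \emph{arXiv} 2512.02767.

\bibitem{RS}
I.~Z.~Ruzsa, E.~Szemer\'edi (1978),
Triple systems with no six points carrying three triangles.
\emph{Colloq. Math. Soc. J\'anos Bolyai} {\bf18} 939--945.

\bibitem{studeny}
M.~Studen\'y (2021),
Conditional independence structures over four discrete random variables
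revisited: conditional Ingleton inequalities.
\emph{IEEE Trans. Inform. Theory} {\bf67}(11) 7030--7049.

\bibitem{ZY}
Z.~Zhang, R.~W.~Yeung (1998),
On characterization of entropy function via information inequalities.
\emph{IEEE Trans. Inform. Theory} {\bf44} 1440--1452.

\end{thebibliography}
\end{document}
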